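# Payoff Ties in Fictitious Play with Inertia and Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castiglione and Arslan proved that fictitious play with inertia and fading memory settles on one play-path in an extensive-form game with identical interests, provided that no two terminal nodes have the same payoff. We ask what happens when payoffs tie, and find that the answer depends on the game tree. In multi-stage games with observed actions, play settles almost surely for every common payoff function, and the expected number of changes of path has a bound that does not depend on the payoffs. In particular, the usual no-indifference assumption can be dropped in all weighted potential games in normal form. On other trees, ties can prevent settling with two players. With more players, they can prevent both the convergence of realized payoffs and the convergence of beliefs to the equilibrium set. The same mechanism shows that inertia without fading memory can fail even when all payoffs are distinct, which answers a question of Castiglione and Arslan.

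## I. INTRODUCTION

In *fictitious play* (FP) [1], players best reply to the empirical frequencies of past moves. These frequencies approach the equilibrium set in zero-sum games [2] and in games with identical interests [3]. The moves themselves need not converge, and players with identical interests may miscoordinate in every round [4].

A standard remedy adds *inertia*, so that players sometimes fail to revise, and *fading memory*, so that old observations are discounted geometrically. Processes of this kind reach pure equilibria in potential and weakly acyclic games [5]–[8]. These results exclude indifference, either between any two actions of a player or at the pure equilibria. The convergence of continuous-time FP to pure equilibria in [9] also requires generic payoffs.

In an extensive-form game, players see only the realized path, so beliefs at unreached information sets stay frozen [10]. Castiglione and Arslan [11] study FP in this setting, with a separate best reply at each information set. Their Theorem 2 shows that, with inertia, fading memory and identical interests, the play-path is eventually constant on any game tree. It assumes that all terminal payoffs are distinct.

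On a tree, that assumption excludes many ordinary games. Reordering the stage outcomes of a finitely repeated game leaves the total payoff unchanged, and so does changing a costless message. We therefore ask: *does play still settle when payoffs tie?*

The difficulty is that fading memory never erases an old move. A tie is decided by products of the exponentially small weights of old moves. A tiny advantage causes a switch as readily as a large one, and each switch restores one of these weights. Moreover, several individually harmless switches can occur together and lower the payoff.

We obtain three results.

1. In every multi-stage game with observed actions, play settles for all common payoffs, with a payoff-independent bound on the expected number of changes (Theorem 1). This covers normal-form games, finitely repeated games and games of perfect information. We know of no earlier result of this kind for this process, even in normal form.
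2. Without observed actions the conclusion can fail, and beliefs need not approach the equilibrium set (Theorem 2). The reason is that playing one move can improve the beliefs that determine the value of a *different* move.
3. The conclusion of [11] raises the problem of proving convergence of the play-paths with inertia alone. This convergence can fail, even with distinct payoffs (Theorem 3).

From [5], [6] and [11] we take the idea of using inertia to produce long repetitions separated by unilateral moves. In those works such moves make progress in the payoff. With ties they need not, and we measure progress by the decay rates of the small weights instead.

Section II describes the model. Section III proves Theorem 1, Section IV gives the counterexamples, and Section V concludes.

## II. SETUP

### A. Stage Game

Let $G$ be a finite extensive-form game with perfect recall and no chance moves. It has information sets $h\in H$, move sets $A^h$, terminal nodes $Z$, and a common payoff $u:Z\to\mathbb R$. We identify a terminal node with the path leading to it.

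A joint strategy $f$ gives a distribution $f(\cdot|h)$ at each $h$, and $u(f)$ is its expected payoff. We write $e_a$ for the point mass on $a$, and $(a,f^{-h})$ for $f$ with $f(\cdot|h)$ replaced by $e_a$. As in [11], the local best replies and the optimality gap are
$$BR^h(f)=\arg\max_{a\in A^h}u(a,f^{-h}),\qquad V_f(h)=\max_{a\in A^h}u(a,f^{-h})-u(f).$$

**Definition 1.** The strategy $f$ is an *agent equilibrium* if $V_f(h)=0$ for all $h$.

If no player moves twice on any path, a player's gain from deviating is a sum over his information sets, so agent equilibria and Nash equilibria coincide. Reference [11] identifies the two notions in general, but we keep them apart. For example, let one player either stop and get 1, or continue and choose between 0 and 2. The strategy (stop, 0) has zero gaps and is not optimal.

**Definition 2.** A game has *observed actions* if it is a single terminal node, or if it begins with a simultaneous move by one or more players and each profile $a$ of their moves leads to a subgame $G_a$ with observed actions.

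### B. Repeated Game and Fictitious Play

Fix a memory parameter $\rho\in(0,1)$ and inertia parameters $\alpha^h\in(0,1)$. Put $\lambda=1-\rho$. The process starts from an arbitrary strategy $f_1$ and arbitrary stored moves $a_1=(a_1^h)_{h\in H}$. In round $t$ the stored moves $a_t$ determine the path $z_t$. Then
$$f_{t+1}(\cdot|h)=\lambda f_t(\cdot|h)+\rho\, e_{a_t^h} \tag{1}$$
at each reached $h$, and the other beliefs are unchanged.

Call $h$ *unhappy* in round $t\ge2$ if $a_{t-1}^h\notin BR^h(f_t)$. When an unhappy $h$ is reached, it keeps its move with probability $\alpha^h$, independently of everything else. Otherwise it switches to a member of $BR^h(f_t)$. In all remaining cases $a_t^h=a_{t-1}^h$. The choice among best replies may depend on the past and on outside randomness.

This is the process of [11, Section IV]. Let $N$ be the number of rounds $t\ge 2$ with $z_t\ne z_{t-1}$. Play *settles* if $N<\infty$.

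## III. CONVERGENCE IN GAMES WITH OBSERVED ACTIONS

**Theorem 1.** *Fix a game tree with observed actions and the parameters $\rho$ and $(\alpha^h)$. There is a constant $C$ such that $\mathbb E N\le C$ for every common payoff $u$, every $(f_1,a_1)$, and every rule for choosing among best replies. Almost surely, play settles on a path $z^*$, and $f_t$ converges to an agent equilibrium that gives $z^*$ probability one.*

**Corollary 1.** *In every finite weighted potential game in normal form, FP with inertia and fading memory settles almost surely on a pure Nash equilibrium.*

The corollary holds because such a game has the same best replies to mixed strategies as the game in which every player receives the potential [12].

**Remark 1.** An ordinal potential is not enough. Let players 1 and 2 each choose a bit, and let $\mu$ indicate that the bits match. Player 3 chooses $a^3\in\{0,1,2\}$ and gets $u^3=-a^3$. In these three cases, let $(u^1,u^2)$ be $(0,0)$, $(2\mu,\mu)$ and $(-\mu,-2\mu)$. Then $u^1+u^2+4u^3$ is an ordinal potential. Start from uniform beliefs and $a^3=0$. Actions 1 and 2 of player 3 keep equal positive weights forever. The other two players thus face matching pennies and almost surely never settle.

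The rest of this section proves Theorem 1.

### A. Reinforced Games

The believed value of a subgame changes when it is visited. We therefore need a normal-form result that allows changing payoffs.

**Definition 3.** A *reinforced game* has $n$ players with disjoint finite action sets $A^i$, a function $v$ on $A=\prod_iA^i$, and *deficits* $\delta(a,k)$ satisfying
$$0\le\delta(a,k+1)\le\lambda^{1/2}\delta(a,k),\qquad a\in A,\ k\ge0. \tag{2}$$
In round $t$ the players best reply with respect to the common payoff $u_t(a)=v(a)-\delta_t(a)$. Here $\delta_t(a)=\delta(a,k)$ if $a$ was played $k$ times before round $t$.

**Proposition 1.** *There are $M\in\mathbb N$ and $p>0$, depending only on $A$, $\rho$ and the inertia parameters, with the following property. In every reinforced game and from every initial state, with probability at least $p$ the profile changes fewer than $M$ times.*

We prescribe a pattern of waiting and unilateral moves that has probability bounded below. The waits prevent cancellation among the small terms that decide ties. We then show that the pattern cannot continue for long, whether the dominant term is a gain or a loss.

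### B. A Script

Let $t_0=1$, and let $t_m$ be the round of the $m$th change of profile. In *run* $m$, one profile $\bar a_m$ is played in rounds $t_{m-1},\dots,t_m-1$. The *decision rounds* of this run are those in $(t_{m-1},t_m]$. An action is *idle* in run $m$ if it is not a component of $\bar a_m$.

The *count* $c_t(x)=\lambda^{-t}f_t(x)$ of an action $x$ is nondecreasing in $t$, and is constant while $x$ is idle. In a decision round $t$ of run $m$, each player's idle actions have total weight at most $\lambda^{t-t_{m-1}}$.

Fix such a round and a set $R\subset A$ containing $\bar a_m$. Let $B^i$ be the projection of $R$ on $A^i$, and let $B=\prod_iB^i$. Let $v^R$ equal $v$ on $R$ and $u_t$ off $R$, extended multilinearly. For $y\in B^i$ and $b\in B$, put
$$\hat y(\epsilon)=e_y+\epsilon\sum_{x\in A^i\setminus B^i}c_t(x)(e_x-e_y),\qquad p_b^R(\epsilon)=v^R\big(\hat b^1(\epsilon),\dots,\hat b^n(\epsilon)\big).$$
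The polynomials $p_b^R$ have degree at most $n$. They *do not change as long as play stays in $R$*.

Let $\Gamma_m$ consist of:

- the absolute values of the nonzero coefficients of all differences $p_b^R-p_{b'}^R$, for all $R\ni\bar a_m$;
- the nonzero deficits $\delta_t(a)$ with $a\ne\bar a_m$.

This set is fixed during run $m$, and its size is bounded in terms of $A$.

Fix an integer $M\ge2$, and put $L_m=M^{M+1-m}$ for $1\le m\le M$.

**Definition 4.** A decision round $t$ of run $m$ is *clean* if $t-t_{m-1}\ge L_m$ and
$$\frac{\gamma}{\gamma'}\,\lambda^{kt}\prod_x c_t(x)^{\sigma(x)}\notin(\lambda^{L_m},\lambda^{-L_m}) \tag{3}$$
for all $\gamma,\gamma'\in\Gamma_m$, all integers $0<|k|\le2n$, and all $\sigma(x)\in\{-1,0,1\}$. The product is over the idle actions with positive count.

Each condition (3) excludes at most $2L_m+1$ rounds. So run $m$ has fewer than $\kappa L_m$ unclean decision rounds, where the integer $\kappa$ depends only on $A$.

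The *gain* of $x\in A^i$ is $u_t(x,f_t^{-i})-u_t(\bar a_m^i,f_t^{-i})$. The *script* prescribes the following for each run $m\le M$. Nobody moves before the first clean round in which some gain is positive. In that round exactly one player moves, and he is a player with the largest gain. If there is no such round, the run lasts forever.

**Lemma 1.** *With probability at least some $p(M)>0$, independent of the payoffs and the initial state, play follows the script until change $M$, or forever if that change never occurs.*

*Proof.* A round with no unhappy player follows the script automatically. Any other round follows it with conditional probability at least $\beta=\prod_i\alpha^i(1-\alpha^i)$. A scripted play has at most $\kappa\sum_mL_m$ such rounds. Take $p(M)=\beta^{\kappa\sum_mL_m}$. ∎

It remains to find an $M$ for which no scripted play has $M$ changes.

### C. Long Scripted Plays

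Suppose instead that for every $M$ some reinforced game on $A$, from some initial state, has a scripted play with $M$ changes.

In Sections III-C to III-E, **run indices are fixed first, and then $M\to\infty$**. Thus $L_m\to\infty$ and $L_{m+1}=o(L_m)$. We write $X\lesssim Y$ for $X=O(Y)$, $X\ll Y$ for $X=o(Y)$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. Implied constants may depend on the run indices. A factor $\lambda^{O(L)}$ is a positive number whose logarithm is $O(L)$ in absolute value.

We use only two clean rounds of run $m$: the first one, $t_m^0$, and the last one, $t_m$. They may coincide, and $t_m^0-t_{m-1}\le\kappa L_m$. The argument therefore involves only countably many quantities. By diagonal extraction, we assume that each one with finitely many possible values is eventually independent of $M$, and that each ratio we consider has a limit in $[0,\infty]$.

In particular, we obtain an infinite sequence of profiles $\bar a_1,\bar a_2,\dots$. From now on $R$ is the set of profiles occurring infinitely often in it, $B$ is the associated product set, and $p_b=p_b^R$. A run is *late* if its index exceeds a threshold independent of $M$. We raise this threshold finitely many times. Late runs have profiles in $R$ and share the same polynomials $p_b$.

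By (3), at $\epsilon=\lambda^{t_m}$ one monomial of each nonzero difference $p_b-p_{b'}$ exceeds its other monomials in absolute value by a factor of at least $\lambda^{-L_m}$. The degree of this monomial is nonincreasing in $m$, and hence constant for late $m$. The same monomial then dominates at all times between $t_{m-1}$ and $t_m$. Consequently, the order of the numbers $p_b(\lambda^t)$ is fixed throughout the late runs.

Choose $a^*\in R$ that is maximal **within $R$** in this order. For each $b\in B$,
$$\phi_b(t):=p_b(\lambda^t)-p_{a^*}(\lambda^t)=\pm(1+o(1))\,\gamma_b\lambda^{j_bt},$$
where $0\le j_b\le n$, and $\gamma_b$ is zero or belongs to every late $\Gamma_m$. Call $b$ *good* if $\phi_b>0$. No profile in $R$ is good, and $\gamma_{a^*}=0$.

Let $J_m(b)$ be the set of components of $b$ that are idle in run $m$. For $t_{m-1}\le t\le t_m$, define the *term*
$$T_m(b,t)=\gamma_b\lambda^{j_bt}\prod_{x\in J_m(b)}f_t(x).$$
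During the run, this is a constant multiple of $\lambda^{kt}$, with *rate* $k=j_b+|J_m(b)|\le2n$. A profile with the largest term is the *leader*. Put $\bar\delta(t)=\max_{a\in R}\delta_t(a)$, which is nonincreasing in $t$.

**Lemma 2.** *Let $t$ be a clean round of a late run $m$, and let $\gamma_b,\gamma_{b'}>0$. Let $J,J'$ be sets of at most $n$ idle actions from $\bigcup_iB^i$. If $J\ne J'$ or $j_b\ne j_{b'}$, then one of*
$$\gamma_b\lambda^{j_bt}\prod_{x\in J}f_t(x),\qquad \gamma_{b'}\lambda^{j_{b'}t}\prod_{x\in J'}f_t(x)$$
*is $O(\lambda^{L_m})$ times the other.*

*Proof.* We may assume that every action in $\bigcup_iB^i$ has been played since play last entered $R$, so all the counts involved are positive. The ratio of the two expressions has the form in (3), possibly with $k=0$. If $k\neq0$, apply (3).

If $k=0$, then $J\ne J'$. Let $x$ be the most recently abandoned action in their symmetric difference, and let $s<m$ be the change at which it was last abandoned. Only one action is abandoned at each change. So the other actions in the symmetric difference were idle in run $s$, with their present counts. Also $c_t(x)=(1+o(1))\lambda^{-t_s}$. Now apply (3) in round $t_s$ with $k=\pm1$, and use $L_s\ge L_m$. ∎

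**Lemma 3.** *In a clean round $t$ of a late run $m$, the gain of $x\in B^i$ equals*
$$(1+o(1))\big[S(x)-\Delta(x)-S(\bar a_m^i)+\Delta(\bar a_m^i)\big],$$
*where $S$ and $\Delta$ have the following properties.*

*(a) $|S(x)|=(1+o(1))\max_{b\in B:\,b^i=x}T_m(b,t)/f_t(x)$, and $S(x)>0$ exactly when the maximizer is good.*

*(b) $0\le\Delta(x)\le\bar\delta(t)$, and $\Delta(\bar a_m^i)\lesssim\delta_t(\bar a_m)+\lambda^{L_m}\bar\delta(t)$.*

*(c) If $a=(x,\bar a_m^{-i})\in R$, then $\delta_t(a)\lesssim\Delta(x)$.*

*Proof.* Let $g^l$ be $f_t^l$ conditioned on $B^l$, and let $\pi=\prod_lf_t(B^l)=1-o(1)$. With $\epsilon=\lambda^t$, we have
$$f_t^l=\sum_{y\in B^l}g^l(y)\hat y,\qquad u_t(\hat b^1,\dots,\hat b^n)=p_b(\lambda^t)-\pi\delta_t(b)1_{\{b\in R\}}.$$
Hence $u_t(\hat x,f_t^{-i})-p_{a^*}(\lambda^t)=S(x)-\Delta(x)$, where
$$S(x)=\sum_{b\in B:\,b^i=x}\phi_b(t)\prod_{l\ne i}g^l(b^l),\qquad \Delta(x)=\pi\sum_{b\in R:\,b^i=x}\delta_t(b)\prod_{l\ne i}g^l(b^l).$$
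The formula for the gain follows from $\hat x-\hat y=f_t(B^i)(e_x-e_y)$.

Each current action has weight $1-O(\lambda^{L_m})$, which gives (b) and (c). It also shows that the summands of $S(x)$ have absolute values $(1+o(1))T_m(b,t)/f_t(x)$. By Lemma 2 the largest of them dominates the rest, which gives (a). ∎

For the end of run $m$, write $b_m$ for the leader and put
$$X_m=T_m(b_m,t_m),\qquad d_m=\delta_{t_m}(\bar a_m),\qquad \bar\delta_m=\bar\delta(t_m).$$
If player $i$ moves to $y$ at change $m$, put
$$Y_m=\max_{b:\,b^i=y}T_{m+1}(b,t_m)=\max_{b:\,b^i=y}T_m(b,t_m)/f_{t_m}(y).$$
Thus $|S(y)|=(1+o(1))Y_m$. The remaining terms satisfy
$$T_{m+1}(b,t_m)\le T_m(b,t_m)\le X_m\qquad(b^i\ne y). \tag{4}$$

### D. Gains Cannot Dominate

Call a round $t\in\{t_m^0,t_m\}$ *hot* if its leader is good and has term at least $\lambda^{L_m/2}\bar\delta(t)$.

**Lemma 4.** *If round $t$ of a late run $m$ is hot, then $t=t_m$, and $t_{m+1}^0=t_{m+1}$ is hot. The action abandoned at change $m$ is not a component of $b_{m+1}$, and*
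$$X_{m+1}\ge\lambda^{O(L_{m+1})}X_m/f_{t_m}(x)\qquad\text{for all }x\in J_m(b_m). \tag{5}$$

*Proof.* Let $X$ be the leader's term. The leader is not in $R$, so it has an idle component. For any such component $x$, Lemma 3 gives $S(x)=(1+o(1))X/f_t(x)$. Moreover,
$$X/f_t(x)\ge\lambda^{-L_m}X\ge\lambda^{-L_m/2}\bar\delta(t).$$
The other contributions to the gain of $x$ are $O(X+\bar\delta(t))$. So this gain is $(1+o(1))X/f_t(x)>0$, and the script forces $t=t_m$.

The mover's new action $y$ has at least this gain. By Lemma 3, the profile $b$ attaining $Y_m$ is good, and $X_m/f_{t_m}(x)\lesssim Y_m$. By Lemma 2 and (4), every other term of run $m+1$ is $O(\lambda^{L_m}Y_m)$ at time $t_m$. Also $\bar\delta_m\lesssim\lambda^{L_m/2}Y_m$.

By round $t_{m+1}^0$, the term of $b$ has shrunk by only a factor $\lambda^{O(L_{m+1})}$, and the other quantities have not grown. Since $L_{m+1}=o(L_m)$, that round is hot with leader $b$. By the first paragraph it equals $t_{m+1}$. The remaining claims follow from $b_{m+1}=b$. ∎

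**Lemma 5.** *No late run has a hot round.*

*Proof.* Otherwise, by Lemma 4, every later run $m$ ends at its first clean round, so $t_m-t_{m-1}\asymp L_m$. Take $m$ so large that $b_m$ is the leader infinitely often, and that every action in $\bigcup_iB^i$ has been played since the hot rounds began.

Let $F_m$ be the set of changes at which the actions in $J_m(b_m)$ were last abandoned. It is a nonempty set of integers below $m$, and
$$X_m=(1+o(1))\,\phi_{b_m}(t_m)\,\lambda^{\sum_{s\in F_m}(t_m-t_s)}. \tag{6}$$

Choose $r>m$ with $b_r=b_m$ such that every profile in $R$ is played in runs $m+1,\dots,r$. Since $t_r-t_m=O(L_{m+1})$, every action in $\bigcup_iB^i$ has weight $\lambda^{O(L_{m+1})}$ at time $t_r$. The inequality $T_r(b_{m+1},t_r)\le T_r(b_m,t_r)$ therefore gives
$$\phi_{b_{m+1}}(t_{m+1})\le\lambda^{O(L_{m+1})}\phi_{b_m}(t_m). \tag{7}$$

Let $F_m'=F_m\setminus\{\min F_m\}$. Apply (5) to the action abandoned at change $\min F_m$. With (6) and (7), this yields
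$$\sum_{s\in F_{m+1}}(t_m-t_s)\le\sum_{s\in F_m'}(t_m-t_s)+O(L_{m+1}).$$
By Lemma 4, $m\notin F_{m+1}$. Thus every index $s$ in these sums is below $m$ and satisfies $t_m-t_s\asymp L_{s+1}$. This scale dominates those of all larger indices, and also the error term. So if $F_{m+1}\neq F_m'$, the least element of their symmetric difference lies in $F_m'$. Hence
$$\sum_{s\in F_{m+1}}2^{-s}\le\sum_{s\in F_m'}2^{-s}<\frac12\sum_{s\in F_m}2^{-s}.$$
The positive integers $\sum_{s\in F_m}2^{m-s}$ therefore decrease strictly for all large $m$, which is impossible. ∎

### E. Losses Cannot Dominate

Put $W_m=X_m+d_m$.

**Lemma 6.** *For late $m$, we have $W_m>0$, $\;Y_m+\bar\delta_m\lesssim W_m$, and $d_m\lesssim W_{m+1}$.*

*Proof.* Put $\widetilde W_m=W_m+\lambda^{L_m}\bar\delta_m$, and let player $i$ move to $y$ at change $m$. His gain is positive, so Lemma 3 gives
$$\Delta(y)-S(y)\le O(\widetilde W_m). \tag{8}$$

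*Case 1: $Y_m\lesssim\widetilde W_m$.* By (8) and Lemma 3(c), $\delta_{t_m}(\bar a_{m+1})\lesssim\widetilde W_m$. Terms and deficits do not grow during a run. With (4), this gives
$$W_{m+1}+\delta_{t_m}(\bar a_{m+1})\lesssim\widetilde W_m. \tag{9}$$

*Case 2: $Y_m>0$ and $\widetilde W_m\ll Y_m$.* By (8), $S(y)>0$. So the profile $b$ attaining $Y_m$ is good.

At time $t_m$, every other term of run $m+1$ is smaller than $Y_m$. By Lemma 2 and (4), each is in fact $O(\lambda^{L_m}Y_m)$, with one possible exception: the term of $b'=(\bar a_m^i,b^{-i})$ when $j_{b'}=j_b$. That term has a higher rate than the term of $b$ in run $m+1$. So $b$ is the leader in round $t_{m+1}^0$. This round is not hot, and therefore
$$X_{m+1}\le T_{m+1}(b,t_{m+1}^0)<\lambda^{L_{m+1}/2}\bar\delta_m. \tag{10}$$
It follows that $\bar\delta_m>0$ and $\lambda^{L_m}\ll Y_m/\bar\delta_m\le\lambda^{O(L_{m+1})}$.

Since $b\ne\bar a_{m+1}$, the expression for $Y_m$ contains the weight of at least one idle action. If $\bar\delta_m$ were the deficit of a profile other than $\bar a_m$, the ratio $Y_m/\bar\delta_m$ would thus violate (3). Hence $\bar\delta_m=d_m$. By (10) and (2),
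$$W_{m+1}\le2\lambda^{L_{m+1}/2}d_m,\qquad d_m>0. \tag{11}$$
As $\delta_{t_m}(\bar a_{m+1})\le\bar\delta_m=d_m$, inequality (9) holds in this case too.

Now let $a\in R$ attain $\bar\delta_m$, and let $s\ge m$ be the first index with $\bar a_{s+1}=a$. The deficit of $a$ is unchanged from $t_m$ to $t_s$. Iterating (9) gives
$$\bar\delta_m=\delta_{t_s}(\bar a_{s+1})\le O(W_m)+o(\bar\delta_m),$$
so $\bar\delta_m\lesssim W_m$. Since $\bar a_m$ is not played in run $m+1$, we also get $d_m\le\bar\delta_{m+1}\lesssim W_{m+1}$.

This last bound contradicts (11). So Case 1 always holds, and $Y_m\lesssim W_m$. Finally, the mover's positive gain is $O(Y_m+X_m+\bar\delta_m)$, so $W_m>0$. ∎

*Proof of Proposition 1.* Set $k_m=1/2$ if $d_m>X_m$. Otherwise let $k_m$ be the rate of the term of $b_m$ in run $m$, which is an integer. By Lemma 6 and (4), all terms of run $m+1$ and the deficit of $\bar a_{m+1}$ are $O(W_m)$ at time $t_m$. Thus
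$$W_{m+1}\lesssim\lambda^{k_{m+1}(t_{m+1}-t_m)}W_m. \tag{12}$$
Let $k$ be the least value that $k_m$ takes infinitely often. Then $k_m\ge k$ in late runs.

Suppose $k=1/2$, and take a late $m$ with $k_m=1/2$. Then $W_{m+1}\ll W_m\le2d_m\lesssim W_{m+1}$, a contradiction.

So $k$ is an integer. Put $Q_m=\lambda^{-kt_m}W_m$. By (12),
$$Q_{m+1}\lesssim Q_m,\qquad\text{and}\qquad Q_{m+1}\ll Q_m\ \text{ if }k_{m+1}>k. \tag{13}$$
Take any late $m$ with $k_m=k$. We may assume that the triple $(\bar a_m,b_m,k_m)$ recurs infinitely often. Choose a run $r>m$ with the same triple, such that every profile in $R$ is played strictly between runs $m$ and $r$. With $b=b_m$ and $J=J_m(b)$,
$$Q_m\asymp\gamma_b\prod_{x\in J}c_{t_m}(x),\qquad Q_r\asymp\gamma_b\prod_{x\in J}c_{t_r}(x).$$
Each $x\in J$ is played in some run $s$ with $m<s<r$, so
$$c_{t_m}(x)\le\lambda^{-t_m}\ll\lambda^{-t_s}\lesssim c_{t_r}(x).$$
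By (13), $J$ must be empty. Then $Q_r\asymp Q_m$, and (13) forces $k_s=k$ for all $m<s\le r$.

We have shown that every late run with $k_m=k$ has $b_m=\bar a_m$, and that some such run has profile $a^*$. In that run $X_m=0$, because $\gamma_{a^*}=0$. But $X_m\ge W_m/2>0$ there.

This contradiction shows that, for some $M$, no scripted play has $M$ changes. Lemma 1 completes the proof. ∎

### F. Proof of Theorem 1

We use induction on the tree. The claim is trivial for a terminal node.

After the first visit to $G_a$, every $f_t$ reaches $G_a$ with positive probability. Best replies inside $G_a$ are then those of $G_a$ played alone. So the successive visits to $G_a$ form an initial segment of an FP process in $G_a$. By induction, the number $N_a$ of changes of path between these visits has bounded expectation. Here and below, bounds depend only on the tree and the parameters.

Consider the path in $G_a$ given by the stored moves $a_t$. At each $h$ on it, replace $f_t(\cdot|h)$ by $(1-\epsilon)e_{a_t^h}+\epsilon f_t(\cdot|h)$. Let $q(\epsilon)$ be the resulting payoff of $G_a$, and put $D(\epsilon)=q(0)-q(\epsilon)$. This polynomial has bounded degree and no constant term. The believed value of $G_a$ is $q(0)-D(1)$. A visit along this path replaces $D(\epsilon)$ by $D(\lambda\epsilon)$.

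Call a visit to $G_a$ *regular* if it repeats the path of the previous visit and
$$0\le D(\lambda)\le\lambda^{1/2}D(1). \tag{14}$$
Let $I$ be the total number of irregular visits to all the $G_a$.

*Claim 1: $\mathbb EI$ is bounded.*

If a visit begins with an unhappy information set on the previous path, the path changes with conditional probability at least $1-\max_h\alpha^h$. So the expected number of such visits to $G_a$ is at most $\mathbb EN_a/(1-\max_h\alpha^h)$.

Every other visit, apart from the first, repeats the path and uses best replies along it. Differentiating the multilinear payoff then gives $q'(1)\le0$, that is, $D'(1)\ge0$. If $D\equiv0$, the visit is regular.

Suppose that one coefficient of $D$ exceeds all the others in absolute value by a factor $K$. If $K$ is large enough in terms of $\lambda$ and the degree bound, then $D'(1)\ge0$ makes this coefficient positive, and (14) follows. While the path is unchanged, each visit multiplies the coefficient of $\epsilon^j$ by $\lambda^j$. Two nonzero coefficients can therefore stay within a factor $K$ of each other for only boundedly many visits. This adds $O(1+N_a)$ irregular visits and proves the claim.

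*Claim 2: the expected number of changes of the first-stage profile is bounded.*

Take $M$ and $p$ from Proposition 1 for the first stage. Let $\tau_0=1$, and let $\tau_j$ be the round of the $(jM)$th first-stage change. Condition on play through a finite $\tau_j$, and form $q$ and $D$ for each $a$ in that round. Let $K_a$ be the least $k\ge 0$ for which (14) fails for the polynomial $D(\lambda^k\epsilon)$, with $K_a=\infty$ if there is none.

- If $K_a=0$, put $v(a)=q(1)$ and $\delta(a,\cdot)=0$.
- Otherwise put $v(a)=q(0)$, $\;\delta(a,k)=D(\lambda^k)$ for $k\le K_a$, and $\delta(a,k)=0$ for $k>K_a$.

This is a reinforced game. The first-stage players face exactly its payoffs from round $\tau_j$ up to and including the first round with an irregular visit. By Proposition 1, with conditional probability at least $p$, either $\tau_{j+1}=\infty$ or an irregular visit occurs in $[\tau_j,\tau_{j+1})$. Summing over $j$ gives
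$$p\sum_{j\ge0}\Pr[\tau_j<\infty]\le1+\mathbb EI.$$
So the expected number of first-stage changes is at most $M(1+\mathbb EI)/p$, which proves the claim.

Since $N$ is at most the number of first-stage changes plus $\sum_aN_a$, its expectation is bounded.

Once play has settled on $z^*$, equation (1) shows that $f_t$ converges to some $f^*$ that gives $z^*$ probability one. The gaps of $f^*$ off this path vanish. A positive gap on the path would leave a reached information set unhappy forever without a switch, which has probability zero. ∎

## IV. FAILURE OF CONVERGENCE ON OTHER TREES

### A. Tied Payoffs

**Theorem 2.** *There are identical-interest games with the following properties, for all memory and inertia parameters, uniform initial beliefs, and suitable initial moves.*

*(a) In a two-player game with payoffs in $\{0,1\}$, play almost surely never settles.*

*(b) In a game where each player has one information set, almost surely the realized payoff equals both $0$ and $-1$ infinitely often, and $\limsup_t\max_hV_{f_t}(h)\ge1$.*

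*Proof of (a).* Player 1 chooses $x\in\{+,-\}$. He then has two successive opportunities to *slip*, the second arising only if he declines the first. Player 2 sees the signal $-x$ after a slip and $x$ otherwise, and chooses *safe* or *risky*. The payoff is 0 after a slip followed by *risky*, and 1 otherwise.

Start with no slips and *safe* as the stored moves. They are always best replies, so they never change. If $x$ has been played $n_x$ times, put $\epsilon_x=\lambda^{n_x}/2$. The believed loss from $x$ is
$$(2\epsilon_x-\epsilon_x^2)\,\epsilon_{-x}=\epsilon_+\epsilon_-(2-\epsilon_x).$$
So the action used less often is strictly better. Almost surely neither action is kept forever. ∎

The tree in (a) belongs to the class in [11, Lemma 1], since its only nonsingleton information sets lead directly to terminal nodes.

*Proof of (b).* A *conductor* chooses $\theta\in\mathbb Z_3$. Simultaneously, five *alarms* choose bits $b_1,\dots,b_5$ and eight *racers* choose bits $x_1,\dots,x_8$. They are followed by nine *counters* with bits $y_{i,l}$, where $i\in\mathbb Z_3$ and $1\le l\le3$. Counter $(i,l)$ moves exactly when $\theta=i$ or $b_1=1$, and observes nothing else. The common cost is
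$$-u=\prod_{j=1}^8x_j+b_1\,y_{\theta,1}y_{\theta,2}\prod_{l=1}^3y_{\theta-1,l}+b_1\cdots b_5\sum_{j=1}^8\big|x_j-1_{\{\theta=0\}}\big|,$$
where the middle term is zero if $b_1=0$.

All stored moves start at 0. For alarms and counters, 0 is always a best reply, so they never switch.

Let $n_i$ be the number of rounds before $t$ with $\theta=i$, and put $s_i=2n_i+3n_{i-1}\le3t$. Up to a summand independent of $i$, the conductor's believed cost of $i$ is
$$2^{-6}\lambda^{t-1+s_i}+O(\lambda^{5t}).$$
So for large $t$ he strictly prefers an action with a higher score $s_i$.

Playing $i$ adds $3,2,0$ to $s_{i+1},s_i,s_{i-1}$, respectively. Hence each of his runs ends almost surely. A late run of $i$ starts with $s_i$ maximal. If it lasts $\ell$ rounds, it ends with $s_{i-1}\le s_i-2\ell$. His next action is therefore $i+1$, which leads $i-1$ by at least $2\ell$. This lead shrinks by one per round, so the next run lasts at least $2\ell$ rounds. Thus the conductor cycles, and his run lengths at least double. If a run of 0 ends at time $\tau'$ and the next one starts at $\tau$, then $\tau'\le\tau/4+O(1)$.

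For racer $j$, the believed cost of 1 minus that of 0 is
$$\prod_{l\ne j}f_t(x_l=1)+2^{-5}\lambda^{5(t-1)}\big(1-2f_t(\theta=0)\big). \tag{15}$$
Fix $K$ with $\lambda^K<1/4$. Expression (15) is positive from round $\tau'+K$ through round $\tau$. By the Borel–Cantelli lemma, in all but finitely many cycles every racer plays 0 from round $\tau'+K+\lceil\sqrt{\tau'}\rceil$ through round $\tau$. The realized payoff is then 0. At time $\tau$ the product in (15) is at most
$$\lambda^{(21/4-o(1))\tau}=o(\lambda^{5\tau}).$$

If nobody moves in the next $K-1$ rounds, then $f_{\tau+K}(\theta=0)>3/4$, and (15) is negative for all eight racers. Fix any $K'$. With conditional probability bounded below, this wait occurs, all the racers switch together, and nobody moves for $K'$ more rounds. By the conditional Borel–Cantelli lemma, this happens infinitely often.

On each occasion the realized payoff is $-1$, and each racer's gap reaches at least $(1-\lambda^{K'})^8-o(1)$. Let $K'\to\infty$. ∎

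### B. Inertia Without Fading Memory

Now replace (1) by ordinary empirical frequencies, so that the $k$th visit to an information set has step size $1/k$. The inertia rule is unchanged.

**Theorem 3.** *There is an identical-interest game with pairwise distinct terminal payoffs, in which each player moves once, with the following property. For a suitable initial state and all inertia parameters, with positive probability FP with inertia and ordinary empirical frequencies never settles.*

*Proof.* Seven players simultaneously choose $b\in\{0,1\}$ and $x_1,\dots,x_6\in\{-1,1\}$. For each $j$, a further player sees only $s_j=(-1)^bx_j$ and chooses $y_j\in\{0,1\}$. Let
$$u=-b\sum_{j=1}^6y_j+\eta w,\qquad w=x_1\cdots x_6\Big(1+b+\sum_{j=1}^64^j(y_j+x_j+1)\Big).$$
The base-4 digits of $|w|$ identify the terminal node. So $u$ is injective for small $\eta>0$. Start from uniform beliefs, with every stored move equal to 1.

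Attach an independent coin to each visit number of each information set. An unhappy information set revises exactly when its coin is *active*. Consider the event that:

- the coin of $b$ is inactive in round 2 and active in round 3;
- the coin of each $x_j$ is active in round 2;
- the coin of each information set of each $y_j$ is active at its second visit;
- for every $j$ and $t\ge3$, any streak of inactive coins of $x_j$ ending in round $t$ has length at most $t^{1/4}$.

This event has positive probability. Indeed, $\sum_t\alpha^{t^{1/4}}<\infty$ for $\alpha<1$. So we may require a long finite initial segment of the coins of each $x_j$ to be active, and use a union bound afterwards. We work on this event.

In round 2, each $x_j$ gains $1/2+O(\eta)$ by switching to $-1$, and does so. The newly reached information sets have probability zero under $f_2$, so they keep $y_j=1$. After two rounds, each signal has therefore occurred once and has been answered by $y_j=1$.

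Let $n_{j,s}$ be the number of rounds before $t$ with $x_j=s$, and put $\Sigma_j=n_{j,1}-n_{j,-1}$. We show by induction that, in every round $t\ge3$:

1. $|\Sigma_j|\le2t^{1/4}$ for all $j$;
2. the moves $b$ and $y_j$ are all 0;
3. if $\Sigma_j\ne0$, the unique best reply of $x_j$ is $-\operatorname{sign}\Sigma_j$.

We have $\Sigma_j=0$ in round 3. By statement 3 for earlier rounds, once $\Sigma_j$ leaves zero it moves outward until the first active coin, and then returns directly to zero. The bound on streaks gives statement 1.

By statement 2 for earlier rounds,
$$f_t(b=1)=\frac2{t-1},\qquad f_t(x_j=s)=\frac{n_{j,s}}{t-1},\qquad f_t(y_j=1\mid s)=\frac1{n_{j,s}}.$$
First take $\eta=0$. Then 0 is better than 1 by at least $t^{-1}$ for $b$, and by at least $t^{-2}$ for each $y_j$. Up to a summand independent of $s$, the cost of $x_j=s$ is $2/((t-1)n_{j,-s})$. So if $\Sigma_j\ne0$, the action $-\operatorname{sign}\Sigma_j$ is better by at least $t^{-3}$.

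Next consider the expectation of $w$ under $f_t$, after a deviation at one information set. Given $b$, the pairs $(x_j,y_j)$ are independent. The expectation of each summand of $w$ contains at least five factors $\mathbb Ex_l$, and the deviation changes at most one of them. The others equal $\Sigma_l/(t-1)=O(t^{-3/4})$. So the expectation of $w$ is $O(t^{-3})$, with an absolute constant.

For a small enough fixed $\eta$, all the strict preferences above therefore persist. With the prescribed active coins, this proves statements 2 and 3.

Since $\Sigma_j=o(t)$, each $x_j$ switches infinitely often. ∎

## V. CONCLUSIONS AND FUTURE WORK

When actions are observed between stages, FP with inertia and fading memory needs no assumption on the common payoff. On general trees, neither the distinct payoffs nor the fading memory can be removed from Theorem 2 of [11].

Our bound on the number of changes comes from a compactness argument and is not explicit. We have not classified all the trees on which ties are harmless. We also leave open whether inertia alone suffices in every identical-interest game with observed actions.

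## REFERENCES

[1] G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*. Wiley, 1951.

[2] J. Robinson, "An iterative method of solving a game," *Annals of Mathematics*, vol. 54, 1951.

[3] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *Journal of Economic Theory*, vol. 68, 1996.

[4] D. Fudenberg and D. M. Kreps, "Learning mixed equilibria," *Games and Economic Behavior*, vol. 5, 1993.

[5] H. P. Young, *Strategic Learning and Its Limits*. Oxford University Press, 2004.

[6] J. R. Marden, G. Arslan, and J. S. Shamma, "Joint strategy fictitious play with inertia for potential games," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[7] B. Swenson, C. Eksin, S. Kar, and A. Ribeiro, "Distributed inertial best-response dynamics," *IEEE Transactions on Automatic Control*, vol. 63, 2018.

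[8] S. Aydın and C. Eksin, "Decentralized inertial best-response with voluntary and limited communication in random communication networks," arXiv:2106.07079, 2021.

[9] B. Swenson, R. Murray, and S. Kar, "On best-response dynamics in potential games," *SIAM Journal on Control and Optimization*, vol. 56, 2018.

[10] D. Fudenberg and D. M. Kreps, "Learning in extensive-form games I. Self-confirming equilibria," *Games and Economic Behavior*, vol. 8, 1995.

[11] J. Castiglione and G. Arslan, "Fictitious play in extensive-form games of imperfect information," arXiv preprint, April 2025.

[12] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.
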